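# THE EXACT APPROXIMATION ORDER TO A FUNCTION AND ITS DERIVATIVES THAT IS COMMON TO ALL ACTIVATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which approximation orders a feedforward neural network attains whatever its smooth nonpolynomial activation function is. The classical construction gives the orders of polynomials. We prove that every such activation function of polynomial growth does better. If $f$ has $r>k+(d+1)/2$ derivatives in $L_2$, then one network with $n$ neurons approximates its derivatives of each order $j\le k$ *uniformly* on $[0,1]^d$ with error $O(n^{-(r-j)/d})$. This gains a factor $\sqrt n$ over polynomials and is exact. Without the growth condition, we show that polynomials give the best common order to each individual function inside an interval, but not up to its endpoints.

AMS Mathematics Subject Classification: 41A25, 41A27, 41A28, 41A30

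Key words and phrases: Approximation order, simultaneous approximation, converse theorem, feedforward neural network

## 1. Introduction

A feedforward neural network with $n$ neurons and activation function $\sigma$ is a sum

$$\sum_{i=1}^n c_i\,\sigma(a_i\cdot x+b_i),\qquad a_i\in\mathbb R^d,\quad b_i,c_i\in\mathbb R. \tag{1.1}$$

The density problem has the same positive answer for all continuous nonpolynomial $\sigma$ [14]. The answer to the complexity problem depends on $\sigma$. It is therefore natural to ask for the best order that all activation functions have in common.

In [8], Hahm and Hong obtained a simultaneous approximation order to a function in $C^1[0,1]$ and its derivative for every smooth nonpolynomial $\sigma$. Like Mhaskar [12], they reproduced a polynomial by a network with one threshold and small weights. For the Sobolev space $W_p^r$, this method gives the order $n^{-r/d}$ in $L_p$, but only $n^{-r/d+1/p}$ in the uniform norm.

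More is known for special activation functions. DeVore and Temlyakov [4] obtained the uniform order $n^{-r/d+(1/p-1/2)_+}$ for trigonometric sums. Mao, Siegel and Xu [11] treated powers of the rectified linear unit. Maiorov and Meir [10] sampled wavelet representations at random, and Siegel and Xu [15] studied Barron classes under conditions on the decay, periodicity or Fourier transform of $\sigma$. The recent papers [7, 9] give optimal Sobolev orders with prescribed inner parameters for sigmoidal and analytic $\sigma$. Each of these arguments uses a structure which a general $\sigma$ lacks.

In this paper, we determine when the polynomial order can be improved for all $\sigma$ at once.

1. Every smooth nonpolynomial $\sigma$ of polynomial growth attains the order of DeVore and Temlyakov, simultaneously for derivatives and with no logarithmic factor, when $r$ exceeds an explicit bound. The constant depends on $\sigma$ only through its growth exponent. The cosine shows that this order is exact (Theorems 3.3 and 3.4).
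2. If $d=1$ and the growth is unrestricted, the method of [8, 12] is optimal inside the interval for every individual function (Theorem 3.5). For power rates, the closest earlier result is the inverse theory of Borwein and Erdélyi [2]. Our inequality holds for each $n$ and so covers all rates.
3. That converse fails on the closed interval. Every $\sigma$ approximates $x^\theta$ faster than polynomials do, and we find the exact common exponent (Theorem 3.6).

To prove the first result, we build from $\sigma$ a small network with controlled oscillation, and then average and sample its dilates. We rescale at an extremal point as in Zalcman's lemma [17]. The sampling of a Radon representation follows [10], and the truncation which removes the logarithm adapts an idea of de Leeuw, Kahane and Katznelson [3].

## 2. Preliminaries

Let $Q=[0,1]^d$ and let $\mathcal N_n(\sigma)$ be the set of networks (1.1). We write $E_n(f;\sigma)$ for the uniform distance on $Q$ from $f$ to $\mathcal N_n(\sigma)$. We write $E_n(f)_I$ for the uniform distance on an interval $I$ from $f$ to the polynomials of degree at most $n$.

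**Definition 2.1.** *A function $\sigma\in C^\infty(\mathbb R)$ is admissible if it is not a polynomial. For $A\ge0$, the class $\mathcal S_A$ consists of the admissible functions with $\sigma(t)=O(|t|^A)$ as $|t|\to\infty$.*

No growth condition is put on the derivatives. Admissibility is equivalent to the hypothesis of [8] that $\sigma^{(m)}(a)\ne0$ for some $a$ and all $m\ge0$; see [14].

**Lemma 2.2** ([8, 12]). *If $\sigma$ is admissible, every polynomial of degree at most $m$ is a limit in each $C^k(Q)$ of networks with $(m+1)^d$ neurons.*

Proof. We have $\sigma^{(|\alpha|)}(a)x^\alpha=D_w^\alpha\sigma(w\cdot x+a)|_{w=0}$. Replace this derivative by a difference quotient on the grid $h\{0,\dots,m\}^d$ and let $h\to0$. □

Fix a smooth radial $\varphi$ which is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $S_l$ be the Fourier multiplier with symbol $\varphi(2^{-l}\xi)$. Put $P_0=S_0$ and $P_l=S_l-S_{l-1}$ for $l\ge1$. The Besov space $B_p^r=B^r_{p,\infty}(\mathbb R^d)$ has the norm

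$$\|f\|_{r,p}=\sup_{l\ge0}2^{lr}\|P_lf\|_p .$$

We use the following standard facts [16].

(1) Functions in $W_p^r(Q)$ extend boundedly to $B_p^r$.

(2) $\|f\|_{r-d/p+d/2,\,2}\le c\|f\|_{r,p}$ for $p\le2$.

(3) $\|\chi f\|_{r,2}\le c\|f\|_{r,p}$ for $p\ge2$ and a fixed $\chi\in C_c^\infty$.

Put $\Delta_tg(x)=g(x+t)-g(x)$. Fix a smooth $\kappa\ge0$ supported in $[1/2,1]$ with $\int\kappa=1$.

**Lemma 2.3.** *Let $G\in C^\infty(\mathbb R)$, let $I$ be a bounded interval and let $I'=I+[0,m]$. For $j\le m-2$,*

$$\|G^{(j)}\|_{2,I}\le c_m\Big(\|G\|_{2,I'}+\sup_{0<t\le1}t^{1-m}\|\Delta_t^mG\|_{2,I'}\Big).$$

Proof. Put $U_tG=G-(-1)^m\int\kappa(u)\Delta_{tu}^mG\,du$. Then $U_tG(x)=\int G(x+tv)\lambda(v)\,dv$ for a fixed smooth $\lambda$ supported in $[0,m]$. Since $U_{t/2}-U_t=U_{t/2}(1-U_t)-U_t(1-U_{t/2})$, we have

$$\|(U_{t/2}G-U_tG)^{(j)}\|_{2,I}\le c_mt^{-j}\sup_{0<u\le t}\|\Delta_u^mG\|_{2,I'}.$$

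Sum over $t=1,1/2,1/4,\dots$ and add $\|(U_1G)^{(j)}\|_{2,I}\le c_m\|G\|_{2,I'}$. □

**Lemma 2.4.** *If $X,Y$ are $\nu\times\nu$ matrices and $\operatorname{rank}X\le m$, then*

$$\nu^2\max_{i,j}|X_{ij}-Y_{ij}|^2\ge\|Y\|_F^2-m\|Y\|_{\rm op}^2 .$$

Proof. By the Eckart–Young theorem, $\|X-Y\|_F^2$ is at least the sum of the squared singular values of $Y$ after the first $m$. □

The letter $c$ denotes a positive constant which may change from line to line. In Theorems 3.1–3.4 it depends on $\sigma$ only through $A$.

## 3. Main results

For $R\ge1$ we put $\|h\|_{[R]}=\sup_y\|h\|_{2,[y-R,y+R]}$. The first theorem is the only step toward Theorem 3.3 that uses the growth of $\sigma$.

**Theorem 3.1.** *Let $\sigma\in\mathcal S_A$ and $K\ge1$. There are $m$ and $c$, depending only on $A$ and $K$, with the following property. For every $R\ge1$, some sequence of univariate networks with $m+1$ neurons converges in $C^K_{\rm loc}(\mathbb R)$ to a function $G$ with*

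$$1/c\le\|G^{(j)}\|_{[R]}\le c,\qquad 0\le j\le K. \tag{3.1}$$

Proof. Choose an integer $m\ge K+3$ with $\gamma:=m-1>A$. Put

$$\Phi(b,s)=s^{-\gamma}\Big(\int_{-R}^R|(\Delta_s^m\sigma)(b+sx)|^2dx\Big)^{1/2},\qquad\Phi(b,0)=0 .$$

This function is continuous, because $\Delta_s^m\sigma=O(s^m)$ locally uniformly. It is not identically zero, because $\sigma$ is not a polynomial.

Let $(b,s)$ maximize $(T-|b|)^\gamma\Phi(b,s)$ on $[-T,T]\times[0,T]$. Keep $\sigma,R$ fixed and let $T\to\infty$. The maximum is at least a positive multiple of $T^\gamma$, whereas $s^\gamma\Phi(b,s)=O(T^A)$. Hence

$$(T-|b|)/s\to\infty. \tag{3.2}$$

Put

$$g_T(x)=\frac{\sigma(b+sx)}{s^\gamma\Phi(b,s)},\qquad G_T=\Delta_1^mg_T .$$

Then $G_T$ has $m+1$ neurons and $\|G_T\|_{2,[-R,R]}=1$. By maximality and (3.2), $\Phi(b+sy,st)\le(1+o(1))\Phi(b,s)$, uniformly for $y$ in any bounded set and $0<t\le9$. For these $y,t$ and all large $T$, it follows that

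$$\int_{y-tR}^{y+tR}|\Delta_t^mg_T|^2\le2t^{2m-1}. \tag{3.3}$$

If $t\le1$, an interval of length $2R+2m$ is covered by at most $c/t$ intervals of length $2tR$. So the $L_2$ norm of $\Delta_t^mg_T$ on it is at most $ct^{m-1}$. Lemma 2.3 now gives $\|G_T^{(j)}\|_{2,[y-R,y+R]}\le c$ for $j\le K+1$. A subsequence therefore converges in $C^K_{\rm loc}$ to a function $G$ which satisfies the upper bounds in (3.1) and $\|G\|_{2,[-R,R]}=1$.

Let $\mathcal MG$ be the average of the translates $G(\cdot+i_1+\dots+i_m)$ over $0\le i_1,\dots,i_m\le8$. Then $\mathcal MG_T=9^{-m}\Delta_9^mg_T$, so (3.3) gives $\|\mathcal MG\|_{2,[-R,R]}^2\le2/9$. Thus

$$1/2\le\|G-\mathcal MG\|_{[R]}\le8m\|G'\|_{[R]} .$$

Taylor's formula gives Landau's inequality $\|h'\|_{[R]}^2\le4\|h\|_{[R]}\|h''\|_{[R]}$ for this translation invariant norm. The remaining lower bounds follow by induction. □

Note that (3.1) also gives $\|G^{(j)}\|_\infty\le c$ for $j<K$. The function $G$ may be a single bump, a wave, or an irregular signal with neither decay nor period. The next proof treats all cases together.

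Let $B$ be the ball of radius $\rho=2\sqrt d$ about the origin.

**Theorem 3.2.** *Let $\sigma\in\mathcal S_A$, $K\ge2$ and $2\le q<\infty$. Suppose that $R\ge1$ and that the Fourier transform of a real $f\in L_2(\mathbb R^d)$ is supported in $R/2\le|\xi|\le2R$. For $0<M\le R$ there is a network $N$ with at most $cM^d$ neurons such that*

$$\|D^\alpha(f-N)\|_{q,B}\le cR^{|\alpha|}(R/M)^{(d+1)/2}\|f\|_2,\qquad|\alpha|\le K, \tag{3.4}$$

*where $c$ is independent of $f$, $R$ and $M$.*

Proof. Let $\|f\|_2=1$. If $M<1$ we take $N=0$, since $\|D^\alpha f\|_\infty\le cR^{|\alpha|+d/2}$. Assume that $M\ge1$.

*Step 1. A localized average.* Put $J=d+1$ and take $G$ from Theorem 3.1 with $K+2J$ in place of $K$. After a translation, $\|G^{(J)}\|_{2,[-R,R]}\ge1/c$. Let $\chi\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$\psi(v)=\chi(v/R)G^{(J)}(v),\qquad\Psi=(-1)^J\psi^{(J)},\qquad\Gamma(x)=\int\psi(v)G(v+x)\,dv .$$

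By (3.1), $\|\psi^{(j)}\|_2\le c$ for $j\le J$, and $\|\Gamma^{(j)}\|_\infty\le c$ for $j\le J+K$. In particular,

$$\int|\hat\Psi(\eta)|^2\frac{d\eta}{|\eta|}=\int|\eta|^{2J-1}|\hat\psi(\eta)|^2d\eta\le c. \tag{3.5}$$

Define

$$w(x)=\iint\kappa(t)\Psi(v)G(v+tx)\,dv\,dt=\int\kappa(t)\Gamma^{(J)}(tx)\,dt .$$

Then $w(0)=\int\chi(v/R)G^{(J)}(v)^2dv\ge1/c$. Integrating by parts $J$ times in $t$, we get

$$|w^{(j)}(x)|\le c(1+|x|)^{-J},\qquad j\le K. \tag{3.6}$$

Hence $|\hat w|$ is even, $|\hat w(\xi)|\le c/(1+\xi^2)$ and $\int|\hat w|\ge1/c$. So there is $U>2$, independent of $R$, with $\int_{2/U}^{U/2}|\hat w|^2\ge1/c$. With $w_u(x)=w(ux)$, we obtain

$$W(\xi):=\int_{1/U}^U|\hat w_u(\xi)|^2du\ge1/c,\qquad1/2\le|\xi|\le2. \tag{3.7}$$

*Step 2. An integral representation.* Fourier inversion in polar coordinates gives

$$f(x)=\int_{\mathbb S^{d-1}}g_\omega(R\omega\cdot x)\,d\omega,\qquad\hat g_\omega(\xi)=c_dR^d|\xi|^{d-1}\hat f(R\xi\omega).$$

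The functions $g_\omega$ are real and $\int\|g_\omega\|_2^2\,d\omega\le cR^d$. Define real functions $g_{\omega,u}$ by $\hat g_{\omega,u}=\hat g_\omega\overline{\hat w_u}/W$. By (3.7),

$$g_\omega=\int_{1/U}^Ug_{\omega,u}*w_u\,du,\qquad\|g_{\omega,u}\|_2\le c\|g_\omega\|_2 .$$

Let $h_{\omega,u}$ equal $g_{\omega,u}$ on $[-2\rho R,2\rho R]$ and vanish elsewhere. Let $\tilde f$ be obtained from $f$ by replacing $g_{\omega,u}$ with $h_{\omega,u}$. By (3.6) and the Cauchy–Schwarz inequality,

$$\|D^\alpha(f-\tilde f)\|_{\infty,B}\le cR^{|\alpha|}R^{d/2}R^{1/2-J}\le cR^{|\alpha|}. \tag{3.8}$$

Inserting the definition of $w$, we find that $\tilde f=\int_ZC(z)G_z\,dz$, where $z=(\omega,u,t,b)$ and

$$G_z(x)=G(tuR\,\omega\cdot x+b),\qquad C(z)=\kappa(t)\int h_{\omega,u}(y)\Psi(b+tuy)\,dy .$$

Here $Z=\mathbb S^{d-1}\times[1/U,U]\times[1/2,1]\times[-cR,cR]$, so $|Z|\le cR$.

The Fourier transform of $C$ in $b$ is $\kappa(t)\hat\Psi(\eta)\hat h_{\omega,u}(-tu\eta)$. Moreover,

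$$\int_{1/2}^1|\hat h_{\omega,u}(-tu\eta)|^2dt\le c\|h_{\omega,u}\|_2^2/|\eta| .$$

Thus (3.5) and (3.1) yield, for every $x$,

$$\|C\|_2^2\le cR^d,\qquad\int_Z|D^\alpha G_z(x)|^2dz\le cR^{2|\alpha|},\qquad|D^\alpha G_z(x)|\le cR^{|\alpha|}. \tag{3.9}$$

*Step 3. Sampling.* We may assume that $C\ne0$. Draw $z$ with the probability density

$$\pi(z)=\frac{C(z)^2}{2\|C\|_2^2}+\frac1{2|Z|}\ge\frac{|C(z)|}{\|C\|_2|Z|^{1/2}},$$

and put $X=C(z)G_z/\pi(z)$. Then $\mathbb EX=\tilde f$, and (3.9) gives

$$\mathbb E|D^\alpha X(x)|^2\le cR^{2|\alpha|+d},\qquad|D^\alpha X(x)|\le cR^{|\alpha|+(d+1)/2}.$$

Let $\bar X$ be the mean of $\lfloor M^d\rfloor$ independent copies of $X$. By Bernstein's inequality for bounded independent variables,

$$\big(\mathbb E|D^\alpha(\bar X-\tilde f)(x)|^q\big)^{1/q}\le cR^{|\alpha|}\Big(\frac{R^{d/2}}{M^{d/2}}+\frac{R^{(d+1)/2}}{M^d}\Big)\le cR^{|\alpha|}(R/M)^{(d+1)/2}.$$

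Divide by $R^{|\alpha|}$, take $q$th powers, integrate over $B$ and sum over $\alpha$. With (3.8), this shows that some realization of $\bar X$ satisfies (3.4). Finally, replace $G$ by a sufficiently close network from Theorem 3.1. □

Now we prove the simultaneous approximation order in the uniform norm.

**Theorem 3.3.** *Let $k\ge0$ be an integer, $1\le p\le\infty$ and $r-d(1/p-1/2)_+>k+(d+1)/2$. For every $\sigma\in\mathcal S_A$, every real $f\in B_p^r$ and every $n\ge1$, there is $N\in\mathcal N_n(\sigma)$ such that*

$$\|D^\alpha f-D^\alpha N\|_{\infty,Q}\le c\,n^{-\frac{r-|\alpha|}d+(\frac1p-\frac12)_+}\|f\|_{r,p}\qquad\text{for all }|\alpha|\le k, \tag{3.10}$$

*where $c$ depends only on $d,r,p,k$ and $A$.*

Proof. By facts (2) and (3), we may assume that $p=2$ and $\|f\|_{r,2}\le1$. Let $M=2^L$ with $L\ge0$. We claim that on $Q$

$$f=N+h+f_1,\qquad\|D^\alpha h\|_{\infty,Q}\le cM^{|\alpha|-r}\ \ (|\alpha|\le k),\qquad\|f_1\|_{r,2}\le2^{-r-1}, \tag{3.11}$$

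where $N$ has at most $cM^d$ neurons.

Choose $\eta>0$ with $s:=r-(1+\eta)(d+1)/2>k$. Then choose $s'\in(k,s)$, an integer $K>r$, and $q>2$ with $s'+(s-s')q/2\ge r$.

The Fourier transform of $S_Lf$ has $L_1$ norm at most $c$ and is supported in $|\xi|\le2M$. Expanding $e^{i\xi\cdot x}$ in its Taylor series, we approximate $S_Lf$ in $C^k(Q)$ within $ce^{-M}$ by a polynomial of degree at most $cM$. By Lemma 2.2, a network with $cM^d$ neurons does the same. We include this network in $N$ and its error in $h$.

For $l>L$, apply Theorem 3.2 to $P_lf$ with $R=2^l$ and with $M2^{-\eta(l-L)}$ in place of $M$. The resulting networks $N_l$ have at most $cM^d$ neurons in total, and we include them in $N$. Let $\chi\in C_c^\infty(B)$ equal $1$ near $Q$, and put $e_l=\chi\cdot(P_lf-N_l)$. Then

$$\|D^\alpha e_l\|_q\le c\,2^{l|\alpha|}M^{-r}2^{-(l-L)s},\qquad|\alpha|\le K .$$

It remains to decompose $e=\sum_{l>L}e_l$. Put $u_0=S_Le$ and $u_i=P_{L+i}e$ for $i\ge1$. Since $0<s<K$,

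$$\|u_i\|_q\le cM^{-r}\sum_{j\ge1}2^{-js}\min\{1,2^{(j-i)K}\}\le cM^{-r}2^{-is}.$$

Let $\lambda_i=\Lambda M^{-r}2^{-is'}$. Write $u_i=v_i+w_i$, where $v_i=u_i$ on $\{|u_i|\le\lambda_i\}$ and $v_i=0$ elsewhere. By the choice of $q$,

$$\|w_i\|_2\le\lambda_i^{1-q/2}\|u_i\|_q^{q/2}\le c\Lambda^{1-q/2}(2^iM)^{-r}.$$

Put $T_0=S_{L+1}$ and $T_i=S_{L+i+1}-S_{L+i-2}$ for $i\ge1$. Then $T_iu_i=u_i$, so $e=\sum T_iv_i+\sum T_iw_i$. For $|\alpha|\le k$ we have

$$\Big\|D^\alpha\sum T_iv_i\Big\|_\infty\le c\sum(2^iM)^{|\alpha|}\lambda_i\le c\Lambda M^{|\alpha|-r},\qquad\Big\|\sum T_iw_i\Big\|_{r,2}\le c\Lambda^{1-q/2}.$$

We include the first sum in $h$ and call the second $f_1$. A large constant $\Lambda$ gives (3.11).

Apply (3.11) again to $2^{r+1}f_1$ with $M/2$ in place of $M$, and continue down to $M=1$. The networks have at most $cM^d$ neurons in total. The last remainder has $B_2^r$ norm at most $M^{-r}$, and hence $C^k$ norm at most $cM^{-r}$. The other errors add up to at most

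$$c\sum_{i=0}^L2^{-(r+1)i}(M/2^i)^{|\alpha|-r}\le cM^{|\alpha|-r}.$$

Take the largest $M$ for which this construction uses at most $n$ neurons. If $n$ is too small for $M=1$, take $N=0$. □

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, for each $|\alpha|\le k$,*

$$\sup_{\sigma\in\mathcal S_A}\ \sup_{\|f\|_{r,p}\le1}\ \inf_{N\in\mathcal N_n(\sigma)}\|D^\alpha(f-N)\|_{\infty,Q}\asymp n^{-\frac{r-|\alpha|}d+(\frac1p-\frac12)_+}.$$

*The lower bound holds for $\sigma=\cos$.*

Proof. Choose an integer $L$ with $8n\le\nu:=L^d\le cn$. Put $M=2L$ and let $x_0$ be the center of $Q$. To a function $g$ we attach the matrix

$$[g]=\big(g(x_0+(\mu-\mu')/M)\big),\qquad\mu,\mu'\in\{0,\dots,L-1\}^d .$$

If $N\in\mathcal N_n(\cos)$, the addition formula shows that $[D^\alpha N]$ has rank at most $2n$. Fix a real $\phi\in C_c^\infty((-1/2,1/2)^d)$ with $D^\alpha\phi(0)=1$.

For $p\le2$, let $f=M^{d/p-r}\phi(M(x-x_0))$. Then $\|f\|_{r,p}\le c$, and $[D^\alpha f]$ is $M^{d/p-r+|\alpha|}$ times the identity. By Lemma 2.4, the error is at least $M^{d/p-r+|\alpha|}/\sqrt{2\nu}$.

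For $p\ge2$, let

$$f=M^{-r}\sum_{|\mu|_\infty<L}e^{\pi i|\mu|^2/L}\phi(M(x-x_0)-\mu).$$

Again $\|f\|_{r,p}\le c$. Up to unitary diagonal factors, $M^{r-|\alpha|}[D^\alpha f]$ is a discrete Fourier matrix, so all its singular values equal $\sqrt\nu$. By Lemma 2.4 with $m=4n$, the error is at least $M^{|\alpha|-r}/2$ for the real or the imaginary part of $f$. □

We now drop the growth condition and take $d=1$. Lemma 2.2 gives $E_{n+1}(f;\sigma)\le E_n(f)_{[0,1]}$ for all admissible $\sigma$. Two activation functions suffice for a converse.

**Theorem 3.5.** *For $0<\delta<1/2$ there is an integer $c=c(\delta)$ such that, for all $f\in C[0,1]$ and $n\ge1$,*

$$E_{cn}(f)_{[\delta,1-\delta]}\le2E_n(f;\exp)+2^{-n}E_n(f;\cos). \tag{3.12}$$

Proof. Let $u\in\mathcal N_n(\exp)$, $v\in\mathcal N_n(\cos)$ and $h=u-v$. It suffices to show that $E_{cn}(u)_{[\delta,1-\delta]}\le2^{-n}\|h\|_{\infty,[0,1]}$.

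Write $h=\sum a_je^{\zeta_jx}$ with at most $m=3n$ distinct exponents, each real or purely imaginary. Let $u_-$ and $u_+$ be the sums over the negative and the positive real exponents. Then $u-u_--u_+$ is constant. We first estimate $u_-$, which we may assume to be nonzero. Put $\eta=\delta/(4m)$, $z_j=e^{\eta\zeta_j}$ and

$$p_1(z)=\prod_{\zeta_j<0}(z-z_j),\qquad p_2(z)=\prod_{\operatorname{Re}\zeta_j\ge0}(1-z/z_j).$$

Let $\Omega$ be the closed square with diagonal $[0,1]$. On $\Omega$ we have $1-|z|\ge|1-z|/5$ and $|z\log z|\le c|1-z|$. On $\partial\Omega$, the distance to $[0,1]$ is at least $|z||1-z|/\sqrt2$. Hence $|p_1p_2|\ge(|z||1-z|/5)^m$ on $\partial\Omega$.

Let $\operatorname{Re}w\ge\delta/2$ and $|\operatorname{Im}w|\le1$, and put $F(z)=(\log z)^mz^{w/\eta}$. Since $\operatorname{Re}w/\eta\ge2m$, we have $|F(z)|\le(c|z||1-z|)^m$ on $\Omega$. Thus $|F/(p_1p_2)|\le c^m$ on $\partial\Omega$, and $F/p_2$ is continuous on $\Omega$ and analytic inside. Define

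$$\Pi(y)=\frac{p_2(y)}{2\pi i}\int_{\partial\Omega}\frac{F(z)}{p_1(z)p_2(z)}\,\frac{p_1(z)-p_1(y)}{z-y}\,dz=\sum_{l<m}\Pi_l\,y^l .$$

On $|y|=2$ we have $|\Pi|\le c^m$, so $\sum|\Pi_l|\le c^m$. By Cauchy's formula, $\Pi(z_j)=F(z_j)$ if $\zeta_j<0$. For the other exponents, $\Pi(z_j)=0$. Therefore

$$\eta^mu_-^{(m)}(w)=\sum_ja_j\Pi(z_j)=\sum_{l<m}\Pi_l\,h(l\eta).$$

The reflection $x\mapsto1-x$ treats $u_+$ in the same way. So $|u^{(m)}(w)|\le(cm)^m\|h\|_{\infty,[0,1]}$ on the rectangle $\delta/2\le\operatorname{Re}w\le1-\delta/2$, $|\operatorname{Im}w|\le1$.

On this rectangle, $u$ differs by at most $c^m\|h\|_{\infty,[0,1]}$ from its Taylor polynomial of degree $m-1$ at $1/2$. Bernstein's theorem on analytic functions gives $\varrho=\varrho(\delta)>1$ such that

$$E_l(u)_{[\delta,1-\delta]}\le c^m\varrho^{-l}\|h\|_{\infty,[0,1]},\qquad l\ge m .$$

Take $l$ to be a large multiple of $n$. □

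Both kinds of networks are preserved by differentiation, so (3.12) also applies to each derivative in simultaneous approximation.

The theorem shows that the growth condition in Theorem 3.3 cannot be omitted. Let $f$ be a smooth bump at $1/2$ of width $1/(c'n)$, with $c'$ large. By Bernstein's inequality for polynomials, the left side of (3.12) is at least $\|f\|_\infty/4$. Since $E_n(f;\cos)\le\|f\|_\infty$, the exponential has only the polynomial order $n^{-r+1/p}$ on $B_p^r$.

The last theorem shows that there is no such converse on the closed interval, even if all activation functions are used.

**Theorem 3.6.** *Let $0<\theta<1$ and $\epsilon>0$. For every admissible $\sigma$ there is $c=c(\sigma,\theta,\epsilon)$ such that*

$$E_n(x^\theta;\sigma)\le c\,n^{-2\theta-1/2+\epsilon}.$$

*On the other hand, $E_n(x^\theta;\cos)\ge n^{-2\theta-1/2}/c(\theta)$.*

For comparison, Bernstein's classical theorem on $|x|^{2\theta}$ gives $E_n(x^\theta)_{[0,1]}\asymp n^{-2\theta}$.

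Proof. *Step 1. A bounded limit of networks.* We find a bounded nonconstant $G$ on $[0,\infty)$ which is Hölder continuous of order $1/2$ and is a locally uniform limit of networks of bounded size. If $\sigma$ has polynomial growth, we take a translate of the function in Theorem 3.1 with $R=1$ and $K=2$.

Otherwise, let $x_T\ne y_T$ maximize $|\sigma(x)-\sigma(y)|/|x-y|^{1/2}$ on $[-T,T]^2$. Let $\omega(T)$ be the oscillation of $\sigma$ on $[-T,T]$. If $|x_T-y_T|\ge\delta T$ for some $\delta>0$ and all large $T$, then

$$\omega(T)\le\omega((1-\delta/16)T)+\omega(T)/2,$$

which forces polynomial growth. So $|x_T-y_T|/T\to0$ along a sequence.

Label the points so that the ray from $x_T$ through $y_T$ stays in $[-T,T]$ for a length $T$. Then

$$g_T(t)=\frac{\sigma(x_T+t(y_T-x_T))}{\sigma(y_T)-\sigma(x_T)}$$

has Hölder constant $1$ on intervals which exhaust $[0,\infty)$. A subsequence of $\Delta_1g_T$ converges to a function $G$ with $|G|\le1$, $G(0)=1$ and $G(0)+G(1)\le\sqrt2$, as required.

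*Step 2. A representation of $x^\theta$.* Choose $\phi\in C_c^\infty(0,\infty)$ so that $H(x)=\int G(x+b)\phi(b)\,db$ is nonconstant. All derivatives of $H$ are bounded. Put

$$\mathcal DH(x)=\int_0^\infty(H(x+y)-H(x))\,y^{-\theta-1}dy .$$

Suppose that $\mathcal DH=0$ on $[0,\infty)$. Then $\mathcal DH'=0$, and we may assume that $\mu=\sup H'>0$. Take $x_j$ with $H'(x_j)\to\mu$. A subsequence of $H'(x_j+\cdot)$ converges locally uniformly to a function $H_1\le\mu$ with $H_1(0)=\mu$ and $\mathcal DH_1(0)=0$. Hence $H_1\equiv\mu$, which contradicts the boundedness of $H$.

After translating $\phi$, we thus have $\mathcal DH(0)\ne0$. So a suitable multiple $V$ of $\int\kappa(t)H(tx)\,dt$ satisfies

$$x^\theta=\int_0^\infty(V(\tau x)-V(0))\,\tau^{-\theta-1}d\tau. \tag{3.13}$$

Integration by parts in $t$ gives $|V^{(j)}(x)|\le c_j(1+x)^{-j}$.

*Step 3. The upper bound.* Assume that $\epsilon<1$, and split (3.13) at $\Lambda=n^{2-\epsilon}$ and $\Lambda'=n^{3/\theta}$. The part $f_0$ over $(0,\Lambda)$ satisfies $x^{j/2}|f_0^{(j)}(x)|\le c_j\Lambda^{j/2}$ for $j\ge2$. The Jackson inequality of [5, Chapter 7] gives, for $n>j$,

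$$E_n(f_0)_{[0,1]}\le c_jn^{-j}\big\|(x(1-x))^{j/2}f_0^{(j)}\big\|_{\infty,[0,1]}\le c_jn^{-j\epsilon/2}.$$

This is $O(n^{-3})$ for a large fixed $j$. The part over $(\Lambda',\infty)$ is also $O(n^{-3})$.

Up to an additive constant, the middle part is an integral of the functions $G(ax+b)$, with $0\le a\le\Lambda'$ and $b\ge0$, against a measure of total variation at most $c\Lambda^{-\theta}$. Sample $n$ of these functions from the normalized variation measure. Hoeffding's inequality on a grid of $n^c$ points, together with Hölder continuity, gives a uniform error at most $c\Lambda^{-\theta}\sqrt{(\log n)/n}$. By Step 1 and Lemma 2.2, the whole approximation uses at most $cn$ neurons.

*Step 4. The lower bound.* We use two facts about a sum $w$ of at most $2n$ exponentials with imaginary exponents; compare [6]:

$$|w(0)|^2\le2na\int_0^\infty|w|^2e^{-ax}dx\quad(a>0),\qquad|w(x)|\le(cx)^{2n}\|w\|_{\infty,[0,1/2]}\quad(x\ge1/2). \tag{3.14}$$

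The first holds because orthonormalizing distinct exponentials $e^{\zeta_jx}$ in $L_2(0,\infty)$ gives functions with squared modulus $-2\operatorname{Re}\zeta_j$ at $0$ [1, Section 3.4]. The second is Turán's lemma [13].

Let $v\in\mathcal N_n(\cos)$ have error $E$. For $0<\eta\le1/4$, put $w=\eta^{-\theta}\Delta_\eta^2v$ and $E'=4E\eta^{-\theta}$. The function $\lambda(y)=\Delta_1^2y^\theta$ is bounded and square integrable on $[0,\infty)$, and $\lambda(0)\ne0$. On $[0,1/2]$ we have $|w(x)-\lambda(x/\eta)|\le E'$.

Suppose first that $E'\le|\lambda(0)|/2$. Take $a=c_1n$, with $c_1$ so large that the range $x\ge1/2$ contributes at most $\lambda(0)^2/8$ to the first inequality in (3.14). Then

$$\lambda(0)^2/8\le4c_1n^2\eta\|\lambda\|_2^2+4nE'^2 .$$

Choosing $\eta$ to be a small fixed multiple of $n^{-2}$, we obtain $E'\ge n^{-1/2}/c$. This bound is trivial if $E'>|\lambda(0)|/2$. In both cases $E\ge n^{-2\theta-1/2}/c$. □

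## 4. Numerical results

We give the values of the common order for four target functions on $[0,1]$. Each entry is the supremum of the $s$ for which the uniform error is $O(n^{-s})$. The entries are exact consequences of the theorems and do not come from experiments.

| Target function | Polynomials | Every admissible $\sigma$ | Every $\sigma\in\mathcal S_A$ |
|---|---|---|---|
| $\lvert x-1/2\rvert$ | 1 | 1 | 3/2 |
| $\lvert x-1/2\rvert^3$ | 3 | 3 | 7/2 |
| derivative of $\lvert x-1/2\rvert^3$ | 2 | 2 | 5/2 |
| $\sqrt x$ | 1 | 3/2 | 3/2 |

Table 1. Polynomial orders and common orders of networks.

The polynomial orders are classical, and the last row is Theorem 3.6. In the first three rows, the middle entries follow from Lemma 2.2 and Theorem 3.5. The last entries are attained by Theorem 3.3, since $|x|$ and $|x|^3$ are locally in $B_2^{3/2}$ and $B_2^{7/2}$. One sequence of networks attains $7/2$ and $5/2$ together.

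To see that the cosine does no better, let $g$ be one of these three splines and let $\mu$ be its degree. Then $\Delta_\eta^{\mu+1}g(1/2+i\eta)=\eta^\mu\beta_i$ for a fixed nonzero sequence $\beta$ of finite support. Take $\nu=cn$ with $c$ large, and $\eta=1/(4\nu)$. The $\nu\times\nu$ matrix $(\beta_{i-j})$ has bounded operator norm, and its squared Frobenius norm is comparable to $\nu$. Differences preserve $\mathcal N_n(\cos)$, so Lemma 2.4 gives $E_n(g;\cos)\ge n^{-\mu-1/2}/c$.

For $p=2$, our proof does not cover the range $k+d/2<r\le k+(d+1)/2$, which we leave open. As in [8, 12], the size of the weights and coefficients is not restricted.

## REFERENCES

1. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, (1995).
2. P. Borwein and T. Erdélyi, *A Sharp Bernstein-Type Inequality for Exponential Sums*, J. Reine Angew. Math. 476(1996), 127-141.
3. K. de Leeuw, J.-P. Kahane and Y. Katznelson, *Sur les coefficients de Fourier des fonctions continues*, C. R. Acad. Sci. Paris 285(1977), 1001-1003.
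4. R. A. DeVore and V. N. Temlyakov, *Nonlinear Approximation by Trigonometric Sums*, J. Fourier Anal. Appl. 2(1995), 29-48.
5. Z. Ditzian and V. Totik, *Moduli of Smoothness*, Springer, (1987).
6. T. Erdélyi, *Inequalities for Exponential Sums*, Sb. Math. 208(2017), 433-464.
7. Z. Fu and Y. Wang, *Optimal Sobolev Approximation by Deterministic and Random Shallow Sigmoidal Networks*, arXiv:2608.19797, (2026).
8. N. Hahm and B. I. Hong, *Approximation Order to a Function in $C^1[0,1]$ and Its Derivative by a Feedforward Neural Network*, J. Appl. Math. & Informatics 27(2009), 139-147.
9. J. Li, T. Mao and J. Xu, *Sharp Sobolev Approximation on General Domains by Linearized Shallow Networks with Analytic Activations*, arXiv:2608.18520, (2026).
10. V. E. Maiorov and R. Meir, *On the Near Optimality of the Stochastic Approximation of Smooth Functions by Neural Networks*, Adv. Comput. Math. 13(2000), 79-103.
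11. T. Mao, J. W. Siegel and J. Xu, *Approximation Rates for Shallow ReLU$^k$ Neural Networks on Sobolev Spaces via the Radon Transform*, arXiv:2408.10996, (2024).
12. H. N. Mhaskar, *Neural Networks for Optimal Approximation of Smooth and Analytic Functions*, Neural Computation 8(1996), 164-177.
13. F. L. Nazarov, *Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type*, St. Petersburg Math. J. 5(1994), 663-717.
14. A. Pinkus, *Approximation Theory of the MLP Model in Neural Networks*, Acta Numerica 8(1999), 143-195.
15. J. W. Siegel and J. Xu, *Approximation Rates for Neural Networks with General Activation Functions*, Neural Networks 128(2020), 313-321.
16. H. Triebel, *Theory of Function Spaces*, Birkhäuser, (1983).
17. L. Zalcman, *A Heuristic Principle in Complex Function Theory*, Amer. Math. Monthly 82(1975), 813-817.
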